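\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\bgA}{\boldsymbol{\mathcal{A}}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\uQ}{\underline{Q}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Pessimism Achieves Global Optimality without Bellman Completeness in Offline Multi-Agent Reinforcement Learning}
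\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning from data that cover only one good policy is usually analyzed under Bellman completeness, or with a second function class that models density ratios. We prove that neither is needed for logged data. Suppose that the function class contains the action value function of every policy, and that single transitions are drawn from the discounted occupancy of an arbitrary unknown behavior. Then a pessimistic policy optimization algorithm competes with every policy that the data cover. The rate is $n^{-1/2}$ for convex parametric classes and $n^{-1/4}$ for finite classes. We also determine how far the data may depart from an occupancy. If the distribution of next states is at most $\kappa$ times that of current states, the minimax sample complexity for linear classes is $\epsilon^{-\max\{2,\,\log\kappa/\log(1/\gamma)\}}$, up to logarithms and with the other parameters fixed. Finally, for cooperative Markov games with linear action values, we give a fully offline algorithm that needs only feature coverage of one policy and whose sample and time costs are polynomial in the number of agents. As far as we know, all three results are new even for one agent.
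\end{abstract}

\section{Introduction}
\label{sec:intro}
Teams of agents are often trained from records of past play, because new interaction is expensive or unsafe. The joint state and action spaces are large, so the learner must fit value functions in a restricted class. The records, moreover, show only a small part of what the team could have done.

\citet{zhao} studied an off-policy version of this problem in cooperative Markov games. They let the agents act in sequence and assumed that every policy has linear action values. Their pessimistic multi-agent PPO approaches the global optimum at rate $n^{-1/3}$ when the data cover just the optimal policy. However, it queries the environment in every iteration. Its analysis also uses Bellman completeness, which does not follow from the linearity of action values.

Removing these requirements meets three obstacles, all present already for one agent. (1) Completeness: standard analyses of pessimism require the function class to be closed under Bellman backups. Adding a function to the class can destroy this property. (2) Coverage: the methods that assume only realizable values require data that cover \emph{every} policy \citep{bvft,tkachuk,zheng}. (3) Lower bounds: for an arbitrary distribution of transitions, learning is intractable even when every policy is both realizable and covered \citep{foster}. This leaves the following question.
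\begin{center}
\emph{Can a globally optimal policy be learned offline when the function class only realizes the policies' action values, and the data only cover an optimal policy?}
\end{center}

It can, provided that the transitions were logged from some behavior. The behavior may be unknown and history dependent, and the transitions need not be linked into trajectories. The main idea is that every candidate critic has a \emph{companion policy}, whose value follows the critic as closely as the game allows (Lemma~\ref{lem:companion}). If the critic underestimates the return of a covered policy, then it falls below the companion's action value function on the data. That function belongs to the class, so the class itself supplies a test that rejects the critic.

\paragraph{Our contributions.}
First, we prove that all-policy realizability and single-policy concentrability suffice for learning from logged transitions with general function classes (Theorem~\ref{thm:main}). The bound does not depend on the number of states, and it depends only logarithmically on the number of joint actions.

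Second, we show that one number, the \emph{drift} of the data, interpolates between this positive result and the known impossibility. We find the minimax exponent for every value of the drift (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}).

Third, under the linear assumption of \citet{zhao}, we give a polynomial-time algorithm for logged data that attains the rate $n^{-1/2}$ without interaction or completeness (Theorem~\ref{thm:linear}). Each agent optimizes only over its own action. Coverage is measured in feature space, so the data need not contain the optimal joint actions.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} treats general function classes and the lower bound. Section~\ref{sec:linear} gives the efficient algorithm, and Section~\ref{sec:con} lists open questions. Proofs are in the Appendix.

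\section{Related Work}
\label{sec:related}
\paragraph{Pessimism under single-policy coverage}
Pessimism competes with every covered policy in linear MDPs \citep{jin} and under Bellman completeness \citep{xie,zwb}. We use the actor-critic template of the last two papers. Completeness can be traded for a second class that contains a density ratio or a Lagrange multiplier \citep{zhan,zhu,uehara}. \citet{zw} constrain critics by weighted averages of Bellman residuals, with guarantees that depend on the chosen test functions. Our critic has this form. What is new is that tests built from the value class alone are enough. For imitation, where the comparator is the behavior itself, \citet{moulin} showed that realizable action values suffice.

\paragraph{Realizability without completeness}
\citet{bvft} need only the optimal action value function to be realizable, under a strong form of all-policy coverage. The closest result to ours is by \citet{tkachuk}. They assume all-policy linear realizability, all-policy concentrability and full trajectories, and build on the observation of \citet{weisz} that states where actions hardly matter can be skipped. \citet{zheng} gives a polynomial-time algorithm for linear classes, again under all-policy coverage. We need coverage of one policy, allow nonlinear classes and use single transitions.

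\paragraph{Lower bounds}
All-policy realizability is insufficient for general data distributions, under feature coverage \citep{wang} or concentrability \citep{foster}. Our lower bound adds a chain of rarely sampled states to the planted-subset construction of \citet{foster}. Realizing only the value of a target policy, or only the optimal value, leads to further impossibility results \citep{jia,liu}.

\paragraph{Sequential agents and on-policy stability}
Letting agents act in turn is a standard device \citep{bertsekas,zhao}. That policy evaluation and optimal stopping are contractions in an on-policy norm is due to \citet{tvr97,tvr99}. \citet{laan} use occupancy weighting to avoid completeness in off-policy evaluation. We use this stability for control, without estimating an occupancy ratio. Falling back on a baseline policy when an improvement is uncertain is an idea from safe policy improvement \citep{laroche}.

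\section{Preliminaries}
\label{sec:prelim}
\subsection{Setup and Notations}
\paragraph{Setup}
A cooperative Markov game has $N$ agents, a finite state space $\gS$, joint actions $a=(a^1,\dots,a^N)\in\bgA=\gA^N$ with $2\le|\gA|<\infty$, a transition kernel $P$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The common reward may be random, lies in $[0,1]$ and has mean $r(s,a)$.

Policies are stationary and may be randomized. A policy $\pi$ can be specified by local policies $\pi^m(a^m\mid s,a^{1:m-1})$. We write $V_\pi$ and $Q_\pi$ for its discounted value functions and set $J(\pi)=V_\pi(s_0)$. We write $Q_\pi^{1:m}(s,a^{1:m})$ for the mean of $Q_\pi$ when agents $m+1,\dots,N$ follow their local policies. Rewards are scaled so that every $Q_\pi$ takes values in $[0,1]$. This holds if they are at most $1-\gamma$.

\paragraph{Notations}
We write $f(s,\pi)=\E_{a\sim\pi(\cdot|s)}f(s,a)$, $(Pv)(s,a)=\E_{s'\sim P(\cdot|s,a)}v(s')$, $x_+=\max\{x,0\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The notation $\tO$ hides logarithmic factors. The occupancy of $\pi$ is $d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s,a_t=a)$. For all policies $\pi,\sigma$, the performance difference lemma \citep{kakade} states that
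\begin{equation}\label{eq:pdl}
J(\pi)-J(\sigma)=H\,\E_{d_\pi}[Q_\sigma(s,a)-V_\sigma(s)].
\end{equation}

The following elementary fact describes the set of value functions \citep[cf.][]{dadashi}.
\begin{lemma}\label{lem:value}
Suppose that $Q=r+\gamma PV$ and $\min_aQ(s,a)\le V(s)\le\max_aQ(s,a)$ for all $s$. Then $(Q,V)=(Q_\sigma,V_\sigma)$ for some policy $\sigma$.
\end{lemma}
Indeed, mix a minimizing and a maximizing action so that $Q(s,\sigma)=V(s)$. Then $V$ solves the Bellman equation of $\sigma$.

\subsection{Offline Data}
The learner receives $n\ge2$ independent transitions $(s,a,r,s')$, where $(s,a)\sim\mu$ and $(r,s')$ is generated by the game. It does not know $\mu$. We write $\E$ for the expectation over one fresh transition, $\hE$ for the sample average, and $\|f\|_p=(\E|f(s,a)|^p)^{1/p}$.

\begin{definition}[Concentrability]
The concentrability of $\pi$ is $C_\pi=\sum_{s,a}d_\pi(s,a)^2/\mu(s,a)$, with $0/0=0$. It satisfies $1\le C_\pi\le\max_{s,a}d_\pi(s,a)/\mu(s,a)$.
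\end{definition}

\begin{definition}[Drift]
The data have \emph{drift at most $\kappa$} if $\Pr(s'=x)\le\kappa\Pr(s=x)$ for every $x\in\gS$. They are \emph{logged} if this holds with $\kappa=1/\gamma$.
\end{definition}

Run any behavior from any initial distribution $\rho$, and keep the transition at time $t$ with probability $(1-\gamma)\gamma^t$. Then
\[
\Pr(s=x)=(1-\gamma)\rho(x)+\gamma\Pr(s'=x),
\]
so the data are logged. This includes history-dependent behaviors and mixtures of behaviors. Samples from a stationary distribution are also logged, with $\kappa=1$. The condition does not require any exploration.

\section{Pessimistic PPO without Completeness}
\label{sec:main}
The learner knows a closed class $\gF$ of functions $\gS\times\bgA\to[0,1]$.

\begin{assumption}[Realizability]\label{as:real}
For every policy $\pi$, some $f\in\gF$ satisfies $\|f-Q_\pi\|_\infty\le\zeta$.
\end{assumption}

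Pessimism easily yields a lower bound on the learner's return. The difficulty is to reject critics that are too pessimistic. Completeness does this by placing the Bellman backup of each critic in the class. We replace the backup by the action value function of a policy.

\begin{lemma}[Companion policy]\label{lem:companion}
Let $f:\gS\times\bgA\to\mathbb R$ and $v(s)=\max_af(s,a)$. There is a policy $\sigma$ such that $e=(Q_\sigma-f)_+$ satisfies, for all $(s,a)$,
\begin{equation}\label{eq:companion}
Q_\sigma(s,a)-V_\sigma(s)\le e(s,a),\qquad V_\sigma(s)-v(s)\le e(s,a).
\end{equation}
Consequently $J(\pi)-v(s_0)\le2H\,\E_{d_\pi}e$ for every policy $\pi$.
\end{lemma}

It therefore suffices to show that $e$ is small on the data. By the second inequality in \eqref{eq:companion},
\begin{equation}\label{eq:residual}
(r+\gamma Pv-f)(s,a)\ \ge\ (Q_\sigma-f)(s,a)-\gamma\,\E\big[\min_{a'}e(s',a')\mid s,a\big].
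\end{equation}
The next action enters through a minimum. We may thus charge the error to the action found in the data, and no importance ratio appears.

\begin{lemma}\label{lem:drift}
Let the drift be at most $\kappa$, let $p\ge2$, and put $\Gamma=1-\gamma\kappa^{1/p}$. Every function $e\ge0$ satisfies
\[
\E\Big[e(s,a)^{p-1}\big(e(s,a)-\gamma\min_{a'}e(s',a')\big)\Big]\ge\Gamma\|e\|_p^p .
\]
\end{lemma}

If $\Gamma>0$ and $e$ is large, the Bellman residual of $f$ thus has a large mean against the weight $e^{p-1}$. The learner does not know $\sigma$, but it can try every candidate for $Q_\sigma$. For logged data we take $p=2$, which gives $\Gamma=1-\sqrt\gamma\ge1/(2H)$.

\subsection{Policy Evaluation and Improvement}
Fix $p\ge2$ with $\Gamma>0$ and an accuracy $\varepsilon\in(0,1]$. Set
\[
\eta=\Gamma\varepsilon/200,\qquad K=\lceil N\log|\gA|/\eta^2\rceil .
\]
Let $\gG$ be the set of averages of at most $K$ members of $\gF$, with repetitions allowed. If $\gF$ is convex, then $\gG=\gF$. Let $\gG_0\subseteq\gG$ be a smallest $(1/K)$-net of $\gG$ in the supremum norm. The \emph{tests} are
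\[
\gE=\{(g-g')_+:\ g,g'\in\gG_0\}.
\]

\paragraph{Policy Evaluation}
Let $\Delta_{f,\pi}=r+\gamma f(s',\pi)-f(s,a)$. We say that $f$ \emph{passes for $\pi$} if
\begin{equation}\label{eq:test}
\hE\big[e^{p-1}\Delta_{f,\pi}\big]\le\frac\Gamma4\big(\hE[e^p]+\varepsilon^p\big)\qquad\text{for all }e\in\gE .
\end{equation}
The critic is the passing function with the lowest initial value, or any member of $\gF$ if none passes.

\paragraph{Policy Improvement}
The actor takes the usual KL-regularized mirror descent step. Lemma~\ref{lem:seq} below turns it into a separate step for each agent.

\begin{algorithm}[h]
\caption{Pessimistic PPO with One-Sided Tests}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Data, class $\gF$, drift bound $\kappa$, exponent $p$, accuracy $\varepsilon$.
\ENSURE $\bar\pi=\pi_k$ for a uniformly random $k\le K$. We write $J(\bar\pi)=\frac1K\sum_kJ(\pi_k)$.
\STATE Let $\pi_1$ be the uniform policy.
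\FOR{$k=1,\dots,K$}
\STATE Let $f_k$ minimize $f(s_0,\pi_k)$ among the $f\in\gF$ that pass for $\pi_k$.
\STATE Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\eta f_k(s,a))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds. Suppose that the drift is at most $\kappa$, that Assumption~\ref{as:real} holds with $\zeta\le\eta$, and that
\[
n\ge\frac{c\,\log(K|\gG_0|/\delta)}{\Gamma^2\varepsilon^p}.
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
J(\pi)-J(\bar\pi)\le3H\sqrt{C_\pi}\,\varepsilon\qquad\text{for every policy }\pi .
\]
\end{theorem}

Taking $\pi$ to be optimal gives global optimality. The algorithm does not need to know $C_\pi$.

\begin{corollary}\label{cor:logged}
Suppose that the data are logged and Assumption~\ref{as:real} holds. With $p=2$ and a suitable $\varepsilon$, the following hold with probability at least $1-\delta$ for all $\pi$.
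\begin{enumerate}
\item If $\gF$ is convex and has $u$-nets of size $(3L/u)^d$ for all $u\in(0,1]$, then
\[
J(\pi)-J(\bar\pi)\le\tO\Big(H^2\sqrt{C_\pi}\,\big[\sqrt{d/n}+\zeta\big]\Big).
\]
\item If $\gF$ is any finite class, then
\[
J(\pi)-J(\bar\pi)\le O\bigg(H^2\sqrt{C_\pi}\,\Big[\Big(\frac{N\log|\gA|\,\log(2|\gF|/\delta)}{n}\Big)^{1/4}+\zeta\Big]\bigg).
\]
\end{enumerate}
\end{corollary}

The first case includes the \emph{linear class} of all $[0,1]$-valued functions $\phi^\top\omega$ with $\|\omega\|\le L$, where $\phi(s,a)\in\mathbb R^d$ is known and $\|\phi\|\le1$. The second applies to a net of any nonconvex class.

\subsection{Comparison with Arbitrary Data Distributions}
\label{sec:lower}
Theorem~\ref{thm:main} applies for every finite drift, but its rate worsens once $\gamma^2\kappa>1$. This loss is unavoidable. Put $p_*=\log\kappa/\log(1/\gamma)$.

\begin{theorem}\label{thm:lower}
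Fix $\gamma\in(0,1)$, $\kappa>1$ and $n$. There is a family of games with one agent and two actions, sharing a known distribution $\mu$ and a linear class with $d=2$ and $L=\sqrt2$, such that:
\begin{enumerate}
\item In each game the drift is at most $\kappa$, Assumption~\ref{as:real} holds with $\zeta=0$, and every policy has $C_\pi\le24+20/(\kappa-1)$.
\item Every learner that uses $n$ transitions has expected suboptimality at least $\frac1{24}(1-\gamma)\gamma^3n^{-1/p_*}$ in some game of the family.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Fix $\gamma$, $N$, $\gA$, $\kappa\ge1$, $d\ge2$, $L\ge2$ and a constant $C$ that is large enough in terms of $\kappa$. Consider all problems with a linear class, $\zeta=0$, drift at most $\kappa$, and an optimal policy of concentrability at most $C$. Up to constants and powers of $\log n$, their minimax expected suboptimality is
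\[
n^{-1/\max\{2,\,p_*\}} .
\]
\end{corollary}

The rate $n^{-1/2}$ therefore persists exactly up to $\kappa=\gamma^{-2}$. Logged data lie inside this range. For a fixed $\kappa>1$ and large $H$, the exponent $p_*$ grows linearly in $H$.

\section{Efficient Local Optimization with Linear Function Approximation}
\label{sec:linear}
Algorithm~\ref{alg:main} enumerates tests and joint actions. Also, $C_\pi$ can be exponential in $N$, for instance when the agents were logged acting uniformly at random. We remove both drawbacks under the linear assumption of \citet[Section~5]{zhao}.

\begin{assumption}[Linear action values]\label{as:linear}
There are known features $\phi^m(s,a^{1:m})\in\mathbb R^d$ with $\|\phi^m\|\le1$ and a known $L\ge1$ with the following property. For every tuple $\pi$ of local policies and every $m$, we have $Q^{1:m}_\pi=(\phi^m)^\top\omega$ for some $\|\omega\|\le L$.
\end{assumption}

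Define the \emph{sequential MDP} with discount $\tilde\gamma=\gamma^{1/N}$ as follows. In state $(s,a^{1:m-1})$, agent $m$ chooses $a^m\in\gA$. If $m<N$, the reward is zero and the next state is $(s,a^{1:m})$. If $m=N$, the game supplies the reward and the next state. Convert each data point by drawing $m$ with probability $q_m\propto\tilde\gamma^{m-1}$ and keeping the move of agent $m$.

\begin{lemma}\label{lem:seq}
At the moves of agent $m$, a policy $\pi$ of the sequential MDP has action values $\tilde\gamma^{N-m}Q^{1:m}_\pi$ and occupancy $q_md_\pi(s,a^{1:m})$. Moreover, $1/(1-\tilde\gamma)\le NH$, and logged data remain logged after conversion.
\end{lemma}

Placing $\phi^m$ in the $m$-th block of $\mathbb R^{Nd}$ gives a single-agent problem that satisfies Assumption~\ref{as:linear} with norm bound $\sqrt NL$. We describe the algorithm for that problem. Until the end of Algorithm~\ref{alg:linear}, the symbols $\phi,d,L,\gamma,H$ refer to it. For a large absolute constant $c$, set
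\begin{gather*}
\alpha=\frac1{12H},\qquad T=\lceil4H\log n\rceil,\qquad D=2d^2+(T+2)d,\qquad
\tau=\frac{cH^2D\log(ndHL|\gA|/\delta)}{n},\\
\Lambda=\hE[\phi\phi^\top]+\tau I,\qquad\psi=\Lambda^{-1/2}\phi,\qquad
\beta=10HL\sqrt\tau,\qquad w(s,a)=\beta\|\psi(s,a)\| .
\end{gather*}

\paragraph{Fallback Policy}
The behavior is unknown and may be too complex to learn. We only need a substitute under which regression is stable. For $M\succeq0$ with trace one, and $\nu=\alpha/(nd\log|\gA|)$, define
\[
c_M=\psi^\top\Big(M+\frac\alpha dI\Big)\psi,\qquad b_M(a\mid s)\propto e^{-c_M(s,a)/\nu},\qquad
S_M=\hE\,\E_{a'\sim b_M(\cdot|s')}\big[\psi(s',a')\psi(s',a')^\top\big].
\]
The \emph{fallback policy} is $\hat b=b_M$ for any $M$ satisfying\begin{equation}\label{eq:gap}
\lambda_{\max}(S_M)\le\operatorname{tr}(MS_M)+\alpha .
\end{equation}
Such an $M$ is found by concave maximization (Lemma~\ref{lem:fallback}).

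\paragraph{Policy Evaluation}
Round $t$ starts with a lower bound $\uQ_t$ on attainable action values. Put $u_t(s)=\max_a\uQ_t(s,a)$. We solve an optimal stopping problem: after drawing $a$ from $\hat b$, either play it or stop and collect $u_t(s)-2w(s,a)$. The fitted backup is
\begin{equation}\label{eq:phi}
\Phi_t(\omega)=\Lambda^{-1}\hE\Big[\phi(s,a)\Big(r+\gamma\,\E_{a'\sim\hat b(\cdot|s')}\max\big\{\phi(s',a')^\top\omega,\ u_t(s')-2w(s',a')\big\}\Big)\Big].
\end{equation}
Individual regression targets need not be linear. But $\Phi_t$ is a contraction, and Lemma~\ref{lem:value} shows that the exact solution of the stopping problem is linear.

\paragraph{Policy Improvement}
We raise $\uQ_t$ wherever the new estimate certifies a higher value. The deduction of $2w$ in \eqref{eq:phi} lets the output policy attain the stopping value without knowing it exactly.

\begin{algorithm}[h]
\caption{Offline Local Optimization by Repeated Stopping}\label{alg:linear}
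\begin{algorithmic}[1]
\REQUIRE Converted data, features $\phi$, bound $L$, confidence $\delta$.
\ENSURE The policy $\hat\pi$ defined in line 6.
\STATE Compute $\Lambda$ and $\hat b$. Set $\uQ_0=0$.
\FOR{$t=0,\dots,T$}
\STATE Obtain $\hat\omega_t$ by applying $\Phi_t$ a total of $T$ times, starting from $0$.
\STATE Set $\uQ_{t+1}=\max\{\uQ_t,\ \phi^\top\hat\omega_t-w\}$.
\ENDFOR
\STATE In state $s$, the policy $\hat\pi$ draws $a\sim\hat b(\cdot\mid s)$. If $u_T(s)\ge\phi(s,a)^\top\hat\omega_T+w(s,a)$, it plays a maximizer of $\uQ_T(s,\cdot)$. Otherwise it plays $a$.
\end{algorithmic}
\end{algorithm}

We state the guarantee in the parameters of the original game. Let $\Sigma_m=\E[\phi^m(\phi^m)^\top]+I/n$.

\begin{theorem}\label{thm:linear}
Suppose that $\gamma\ge1/2$, the data are logged and Assumption~\ref{as:linear} holds. With probability at least $1-\delta$, Algorithm~\ref{alg:linear} satisfies, for every policy $\pi$,
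\[
J(\pi)-J(\hat\pi)\le\tO\bigg(N^{11/2}H^{7/2}Ld\sqrt{\frac{d+H}{n}}\bigg)\cdot\bigg(\sum_{m=1}^N\E_{d_\pi}\|\phi^m\|_{\Sigma_m^{-1}}+\frac1{\sqrt n}\bigg).
\]
Training, and drawing a joint action from $\hat\pi$, take a number of arithmetic operations and feature evaluations that is polynomial in $n,N,|\gA|,d$ and $H$.
\end{theorem}

The coverage term has the form that \citet{jin} obtained for linear MDPs. It is at most $N\sqrt{Cd}$ if $\E_{d_\pi}[\phi^m(\phi^m)^\top]\preceq C\Sigma_m$ for all $m$, which is possible even when $C_\pi=\infty$. Unlike \citet{zhao}, we restrict the drift of $\mu$. Theorem~\ref{thm:lower} shows that some such restriction is necessary without completeness.

\section{Conclusion}
\label{sec:con}
For logged data, all-policy realizability and coverage of one optimal policy are enough to learn a globally optimal policy offline. The drift of the data determines the best possible exponent, and whole trajectories are not required. Three questions remain. We do not know whether the rate $n^{-1/4}$ for nonconvex classes can be improved to $n^{-1/2}$. We have no efficient implementation of Algorithm~\ref{alg:main} for general classes. Finally, we have not optimized the powers of $N$ and $H$.

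\appendix
\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:companion}]
Given $V:\gS\to\mathbb R$, put $Q=r+\gamma PV$. Let $(\mathcal UV)(s)$ be the point of the interval $[\min_aQ(s,a),\max_aQ(s,a)]$ nearest to $v(s)$. This is the median of $v(s)$ and the two endpoints. Hence $\mathcal U$ is a $\gamma$-contraction in the supremum norm. By Lemma~\ref{lem:value}, its fixed point is $V_\sigma$ for some policy $\sigma$.

If $Q_\sigma(s,a)>V_\sigma(s)$, then $V_\sigma(s)$ is below the upper endpoint, so $V_\sigma(s)\ge v(s)\ge f(s,a)$. This gives the first inequality of \eqref{eq:companion}. If $V_\sigma(s)>v(s)$, then $V_\sigma(s)$ is the lower endpoint, so $V_\sigma(s)-v(s)\le Q_\sigma(s,a)-f(s,a)$. This gives the second. In the other cases the inequalities follow from $e\ge0$.

By \eqref{eq:pdl}, $J(\pi)-J(\sigma)\le H\E_{d_\pi}e$. Since $d_\pi(s_0,a)\ge\pi(a\mid s_0)/H$, we also have
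\[
J(\sigma)-v(s_0)\le e(s_0,\pi)\le H\E_{d_\pi}e .
\]
Adding the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $u(s)=\min_ae(s,a)$. Then $\E[u(s')^p]\le\kappa\E[u(s)^p]\le\kappa\|e\|_p^p$. H\"older's inequality gives $\E[e(s,a)^{p-1}u(s')]\le\kappa^{1/p}\|e\|_p^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $m(e)=\E[e^p]+\varepsilon^p$ and $\hat m(e)=\hE[e^p]+\varepsilon^p$. Since $\varepsilon x^{p-1}\le x^p+\varepsilon^p$ for $x\ge0$,
\begin{equation}\label{eq:young}
\eta\,\E[e^{p-1}]\le\frac\Gamma{200}m(e),\qquad\eta\,\hE[e^{p-1}]\le\frac\Gamma{200}\hat m(e).
\end{equation}
Note also that $1/K\le\eta$.

\emph{Step 1: concentration.}
Let $\Pi_0$ consist of the policies proportional to $\exp(\eta jg)$, with $0\le j<K$ and $g\in\gG_0$. Consider the variables $Z=e^p$ and $Z=e^{p-1}\Delta_{g,\pi}$, for $e\in\gE$, $g\in\gG_0$ and $\pi\in\Pi_0$. There are at most $2K|\gG_0|^4$ of them. Because $0\le e\le1$ and $2p-2\ge p$, each satisfies $|Z|\le2$ and $\E Z^2\le4m(e)$. By Bernstein's inequality,
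\[
\Pr\big(|\hE Z-\E Z|>\Gamma m(e)/32\big)\le2\exp(-c'n\Gamma^2\varepsilon^p)
\]
for an absolute $c'>0$. For $c$ large, none of these deviations occurs, with probability at least $1-\delta$. We work on this event. In particular, $|\hat m(e)-m(e)|\le m(e)/32$.

The logits of $\pi_k$ are $\eta\sum_{j<k}f_j$, so they are within $\eta$ of the logits of some $\pi\in\Pi_0$. Changing logits by at most $\eta$ changes the mean of a $[0,1]$-valued function by at most $\eta$, since the directional derivative of that mean is a covariance. Each $f\in\gF$ is within $\eta$ of some $g\in\gG_0$. Thus $|\Delta_{f,\pi_k}-\Delta_{g,\pi}|\le3\eta$. By \eqref{eq:young}, for all $f\in\gF$, $k\le K$ and $e\in\gE$,
\begin{equation}\label{eq:conc}
\big|(\hE-\E)[e^{p-1}\Delta_{f,\pi_k}]\big|\le\frac\Gamma{32}m(e)+\frac{3\Gamma}{200}\big(m(e)+\hat m(e)\big)\le\frac\Gamma{16}m(e).
\end{equation}

\emph{Step 2: the critics are pessimistic.}
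Let $f\in\gF$ be within $\eta$ of $Q_{\pi_k}$. The Bellman equation gives $\E[\Delta_{f,\pi_k}\mid s,a]\le2\eta$. By \eqref{eq:young} and \eqref{eq:conc},
\[
\hE[e^{p-1}\Delta_{f,\pi_k}]\le\Big(\frac1{100}+\frac1{16}\Big)\Gamma m(e)\le\frac\Gamma4\hat m(e).
\]
Hence $f$ passes for $\pi_k$, and $f_k(s_0,\pi_k)\le J(\pi_k)+\eta$. Define
\[
\bar f=\frac1K\sum_kf_k\in\gG,\qquad\bar v(s)=\frac1K\sum_kf_k(s,\pi_k),\qquad v(s)=\max_a\bar f(s,a).
\]
For gains in $[0,1]$, exponential weights has regret at most $\log|\bgA|/\eta+\eta K/8\le2\eta K$ \citep[Theorem~2.2]{cbl}. Applying this in every state, we obtain
\begin{equation}\label{eq:hedge}
v\le\bar v+2\eta,\qquad\text{and hence}\qquad v(s_0)\le J(\bar\pi)+3\eta .
\end{equation}

\emph{Step 3: the average critic is not too pessimistic.}
Each $f_k$ passes for $\pi_k$. Use \eqref{eq:conc} and average over $k$. With $\bar\Delta=r+\gamma\bar v(s')-\bar f(s,a)$, this gives
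\begin{equation}\label{eq:upper}
\E[e^{p-1}\bar\Delta]\le\frac\Gamma4\hat m(e)+\frac\Gamma{16}m(e)\le\frac\Gamma3m(e)\qquad\text{for all }e\in\gE .
\end{equation}
Let $\sigma$ be the companion policy of $\bar f$, and put $e_0=(Q_\sigma-\bar f)_+$. Choose $g,g'\in\gG_0$ with $\|g-Q_\sigma\|_\infty\le2\eta$ and $\|g'-\bar f\|_\infty\le\eta$. The test $e=(g-g')_+$ is within $3\eta$ of $e_0$. By \eqref{eq:residual} and \eqref{eq:hedge},
\[
\E[\bar\Delta\mid s,a]\ge(g-g')(s,a)-\gamma\,\E\big[\min_{a'}e(s',a')\mid s,a\big]-8\eta .
\]
Multiply by $e^{p-1}$ and note that $e^{p-1}(g-g')=e^p$. Lemma~\ref{lem:drift} and \eqref{eq:young} give
\[
\E[e^{p-1}\bar\Delta]\ge\Gamma\|e\|_p^p-\frac\Gamma{25}m(e).
\]
Together with \eqref{eq:upper}, this implies $\|e\|_p^p\le m(e)/2$. Thus $\|e\|_2\le\|e\|_p\le\varepsilon$.

\emph{Step 4: conclusion.}
By Cauchy--Schwarz, $\E_{d_\pi}e_0\le\sqrt{C_\pi}\,\varepsilon+3\eta$ for every $\pi$. Lemma~\ref{lem:companion} and \eqref{eq:hedge} now give
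\[
J(\pi)-J(\bar\pi)\le2H\sqrt{C_\pi}\,\varepsilon+6H\eta+3\eta\le3H\sqrt{C_\pi}\,\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logged}]
Here $\Gamma\ge1/(2H)$. In the first case $\gG=\gF$ and $\log|\gG_0|=O(d\log(3LK))$, so the conditions of Theorem~\ref{thm:main} hold for some $\varepsilon=\tO(H\sqrt{d/n}+H\zeta)$. In the second case $|\gG_0|\le(|\gF|+1)^K$, so they hold as soon as $\Gamma\varepsilon\ge200\zeta$ and $n(\Gamma\varepsilon)^4$ exceeds a constant times $N\log|\gA|\log(2|\gF|/\delta)$. If the required $\varepsilon$ exceeds one, the claims are trivial because values lie in $[0,1]$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=1+\lceil\log n/\log\kappa\rceil$ and $\lambda=\gamma^{k-1}$, so that $\lambda\ge\gamma n^{-1/p_*}$. The states are $s_0$, a set $X$ of size $8n^2$, two states $y_+,y_-$, a chain $z_1,\dots,z_k$, and an absorbing state $\bot$. A game is specified by a sign $\xi$ and a subset $X_0$ containing half of $X$. The action matters only at $s_0$. The transitions are as follows.
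\begin{itemize}
\item At $s_0$, action 1 leads to a uniform element of $X_0$, and action 2 leads to $\bot$.
\item A state of $X_0$ leads to $y_\xi$ with probability $2/3$ and to $y_{-\xi}$ with probability $1/3$.
\item A state of $X\setminus X_0$ leads to $z_1$ with probability $2/3$ and to $y_{-\xi}$ with probability $1/3$.
\item The state $z_j$ leads to $z_{j+1}$ for $j<k$. The states $z_k,y_+,y_-$ lead to $\bot$.
\end{itemize}
The reward is $\frac{1-\gamma}2(1+r_0)$, where $r_0(y_\pm)=\pm\lambda$, $r_0(z_k)=\xi$, and $r_0=0$ elsewhere.

\emph{Realizability.}
For the reward $r_0$, the state $z_j$ has value $\xi\gamma^{k-j}$. Every state of $X$ has value $\gamma\xi\lambda/3$, whether or not it lies in $X_0$. The two actions at $s_0$ have values $\gamma^2\xi\lambda/3$ and $0$. Thus, for the actual reward, $Q_\pi$ is a function $Q^\xi$ that depends on neither $\pi$ nor $X_0$. The features $\phi=\frac12(Q^++Q^-,\ Q^+-Q^-)$ have norm at most one, and $Q^\xi=\phi^\top(1,\xi)$. The wrong action at $s_0$ loses $(1-\gamma)\gamma^2\lambda/6$.

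\emph{Drift and coverage.}
Give weight $1$ to each of $s_0,y_+,y_-$, weight $1/|X|$ to each element of $X$, weight $\kappa^{1-j}$ to $z_j$, and weight $1+4/(\kappa-1)$ to $\bot$. The total weight $W$ lies between $4$ and $6+5/(\kappa-1)$. Let $\mu$ draw a state in proportion to its weight, and a uniform action.

In one step, each element of $X$ receives weight at most $1/|X|$, and each of $y_+,y_-,z_1$ receives $1/3$. The state $z_{j+1}$ receives $\kappa$ times its own weight. The state $\bot$ receives at most $4$ plus its own weight, which is at most $\kappa$ times its own weight. So the drift is at most $\kappa$. No policy reaches $X\setminus X_0$ or the chain, and an element of $X_0$ has occupancy at most $2/|X|$. Hence $d_\pi/\mu\le4W$ for every $\pi$.

\emph{Indistinguishability.}
Draw $X_0$ uniformly, and let $\mathbb P_\xi$ be the resulting law of the data. Equivalently, generate the data with a fixed $X_0$ and apply a uniform permutation of $X$. Each transition mentions at most one element of $X$, and the probability that some element is mentioned twice is at most $\binom n2\cdot2/|X|\le1/8$.

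Let $\mathbb P'_\xi$ be the law obtained by erasing all labels in $X$ and replacing them with distinct uniformly random labels. Then $\mathbb P_\xi$ and $\mathbb P'_\xi$ are within total variation distance $1/8$. After erasure, a transition from $X$ leads to each of $y_+,y_-,z_1$ with probability $1/3$, for either sign. The erased data therefore depend on $\xi$ only through transitions that start at $z_k$. Such a transition occurs with probability at most $n\kappa^{1-k}/W\le1/4$.

Thus $\mathbb P_+$ and $\mathbb P_-$ are within distance $1/2$. For a uniform sign, the learner's policy takes the wrong action with probability at least $1/4$. Its expected loss is at least $(1-\gamma)\gamma^2\lambda/24$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Put $\bar p=\max\{2,p_*\}$ and $p=\bar p\,(1+1/\log n)$. Then
\[
\Gamma\ge1-\gamma^{1/(1+\log n)}\ge\frac{1-\gamma}{1+\log n},\qquad n^{-1/p}\le2n^{-1/\bar p}.
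\]
Theorem~\ref{thm:main}, with $\delta=1/n$ and $\varepsilon$ equal to $n^{-1/p}$ times a polylogarithmic factor, gives the upper bound.

If $p_*>2$, Theorem~\ref{thm:lower} gives the lower bound. Otherwise take one state and two actions, with one-hot features, uniform $\mu$ and Bernoulli rewards scaled by $1-\gamma$. The drift is one and $C_\pi\le2$. Bernoulli means that differ by a small multiple of $n^{-1/2}$ cannot be ordered with small error probability, which gives the lower bound $\Omega(n^{-1/2})$. Both constructions extend to any fixed $N$ and $\gA$ by splitting $\bgA$ into two groups of equivalent actions.
\end{proof}

\section{Proofs for Section~\ref{sec:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
After a move of agent $m$, the rewards arrive $N-m,\ 2N-m,\dots$ steps later. This gives the action values. Agent $m$ moves at times $tN+m-1$, which gives the occupancy. Next, $1-\gamma=1-\tilde\gamma^N\le N(1-\tilde\gamma)$.

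For $1\le m<N$, the state $(s,a^{1:m})$ has probability $q_m\mu(s,a^{1:m})$ as a next state and $q_{m+1}\mu(s,a^{1:m})$ as a current state. The ratio is $1/\tilde\gamma$. A state $x\in\gS$ has probability $q_1\mu(x)$ as a current state. As a next state, it has probability at most $q_N\mu(x)/\gamma=q_1\mu(x)/\tilde\gamma$.
\end{proof}

Until the last paragraph of this appendix, we consider a single-agent problem with logged data that satisfies Assumption~\ref{as:linear}. Let $\Sigma=\E[\phi\phi^\top]+\tau I$, and note that $\tau\ge1/n$. Let $b(a\mid s)$ be the conditional distribution of the action under $\mu$, chosen arbitrarily where $\mu(s)=0$. It is used only in the analysis.

\subsection{Concentration}
For vectors $\omega,\theta_0,\dots,\theta_{T-1}$ and matrices $W,G$, define
\begin{align*}
u(s)&=\max\Big\{0,\ \max_{j,a}\big(\phi(s,a)^\top\theta_j-\|W\phi(s,a)\|\big)\Big\},\\
Y&=r+\gamma\,\E_{a'}\max\big\{\phi(s',a')^\top\omega,\ u(s')-2\|W\phi(s',a')\|\big\}-\phi(s,a)^\top\omega ,
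\end{align*}
where $a'$ is drawn with probability proportional to $\exp(-\phi(s',a')^\top G\phi(s',a'))$. Let $\mathcal Y$ consist of these variables, clipped to $[-2,2]$, for all parameters with
\[
\|\omega\|,\ \|\theta_j\|,\ \|W\|_{\rm op}\le11HL,\qquad\|G\|_{\rm op}\le2n/\nu .
\]

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold:
\begin{gather}
\Lambda\succeq(1-\alpha)\Sigma,\qquad
\hE\,\E_{a'\sim b(\cdot|s')}\big[\phi(s',a')\phi(s',a')^\top\big]\preceq\frac{1+\alpha}\gamma\,\Sigma,\label{eq:cov}\\
\big\|(\hE-\E)[\phi Y]\big\|_{\Lambda^{-1}}\le\sqrt\tau\qquad\text{for all }Y\in\mathcal Y.\label{eq:noise}
\end{gather}
\end{lemma}
\begin{proof}
For unit vectors $z$ and $Y\in\mathcal Y$, consider the variables
\[
Z=(z^\top\phi(s,a))^2,\qquad Z=\E_{a'\sim b(\cdot|s')}(z^\top\phi(s',a'))^2,\qquad Z=\tfrac12\,z^\top\phi(s,a)\,Y .
\]
They are bounded by one. Each family has at most $D$ real parameters. These range over a subset of a ball of radius $R$, and $Z$ is $R$-Lipschitz in them, for some $R$ polynomial in $n,d,H,L,|\gA|$. Apply Bernstein's inequality on a $1/(nR)$-net, which has at most $(3nR^2)^D$ points. Passing to the net changes $Z$ by at most $1/n$. So if $c$ is large and $\tau_0=\alpha^2\tau$, then with probability at least $1-\delta$ all these variables satisfy
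\[
|\hE Z-\E Z|\le\sqrt{\tau_0\E Z^2}+\tau_0 .
\]

In the first two families $\E Z^2\le\E Z$, so the right side is at most $\alpha(\E Z+\tau)$. Since the data are logged, the mean of the second variable is at most $1/\gamma$ times the mean of the first. This proves \eqref{eq:cov}. The third family gives
\[
\big|z^\top(\hE-\E)[\phi Y]\big|\le4\sqrt{\tau_0}\,\|z\|_\Sigma\le5\sqrt{\tau_0}\,\|z\|_\Lambda\le\sqrt\tau\,\|z\|_\Lambda ,
\]
which is \eqref{eq:noise}.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:conc}.

\subsection{The Fallback Policy}
\begin{lemma}\label{lem:fallback}
A matrix satisfying \eqref{eq:gap} can be found in polynomial time. For the resulting $\hat b$, each $\Phi_t$ is a contraction in $\|\cdot\|_\Lambda$ with factor $1-1/(4H)$, and
\begin{equation}\label{eq:width}
w(s,\hat b)\le5\sqrt{dH}\,w(s,a)+\beta/\sqrt n\qquad\text{for all }(s,a).
\end{equation}
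\end{lemma}
\begin{proof}
The function $\Psi(M)=-\nu\,\hE\log\sum_{a'}e^{-c_M(s',a')/\nu}$ is concave and has gradient $S_M$. Condition \eqref{eq:gap} says that its Frank--Wolfe gap, over positive semidefinite matrices of trace one, is at most $\alpha$. Since $\|\psi\|^2\le1/\tau\le n$, the gradient is $(n^2/\nu)$-Lipschitz in the Frobenius norm. For a gradient with Lipschitz constant $\ell$ on a domain of bounded diameter, the Frank--Wolfe method produces an iterate of gap at most $\alpha$ within $O(\ell/\alpha)$ steps \citep[Theorem~2]{jaggi}. Each step needs one approximate top eigenvector.

The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
c_M(s,\hat b)\le\min_ac_M(s,a)+\nu\log|\gA|=\min_ac_M(s,a)+\frac\alpha{nd}.
\end{equation}
Also $\frac\alpha d\|\psi\|^2\le c_M\le2\|\psi\|^2$. Therefore, for every $a$,
\[
\E_{a'\sim\hat b(\cdot|s)}\|\psi(s,a')\|^2\le24dH\|\psi(s,a)\|^2+1/n .
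\]
Jensen's inequality gives \eqref{eq:width}.

The matrix $M+\frac\alpha dI$ has trace $1+\alpha$. By \eqref{eq:gap}, \eqref{eq:gibbs} and \eqref{eq:cov},
\[
\lambda_{\max}(S_M)\le\hE\,c_M(s',\hat b)+\alpha\le\hE\,c_M(s',b)+2\alpha
\le\frac{(1+\alpha)^2}{(1-\alpha)\gamma}+2\alpha\le\frac{1+6\alpha}\gamma .
\]
For any targets $y$, Cauchy--Schwarz gives $\|\Lambda^{-1}\hE[\phi y]\|_\Lambda^2\le\hE[y^2]$. Taking the maximum with a fixed number is $1$-Lipschitz. Hence
\[
\|\Phi_t(\omega)-\Phi_t(\omega')\|_\Lambda^2\le\gamma^2\,\hE\,\E_{a'\sim\hat b(\cdot|s')}\big(\phi(s',a')^\top(\omega-\omega')\big)^2
\le\gamma(1+6\alpha)\|\omega-\omega'\|_\Lambda^2 .
\]
Finally, $\gamma(1+6\alpha)\le1-1/(2H)\le(1-1/(4H))^2$.
\end{proof}

\subsection{The Stopping Problems}
Let $(Q_t,V_t)$ solve the exact stopping problem
\begin{equation}\label{eq:stop}
Q_t=r+\gamma PV_t,\qquad V_t(s)=\E_{a\sim\hat b(\cdot|s)}\max\{Q_t(s,a),\ u_t(s)-2w(s,a)\}.
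\end{equation}
These equations define a monotone $\gamma$-contraction in the supremum norm, so the solution exists and is unique. Since $u_{t+1}\ge u_t$, monotonicity gives $Q_{t+1}\ge Q_t\ge Q_{\hat b}\ge0$.

\begin{lemma}\label{lem:invariant}
For $0\le t\le T$, we have $\uQ_t\le Q_t$ and $|\phi^\top\hat\omega_t-Q_t|\le w$ at every $(s,a)$. Moreover, $\|\hat\omega_t\|\le11HL$.
\end{lemma}
\begin{proof}
Assume the claims for all $j<t$. Then $\phi^\top\hat\omega_j-w\le Q_j\le Q_t$ for these $j$. Since $Q_t\ge0$, we get $\uQ_t\le Q_t$.

In particular $u_t(s)\le\max_aQ_t(s,a)$. By \eqref{eq:stop}, $V_t(s)$ lies between $\min_aQ_t(s,a)$ and $\max_aQ_t(s,a)$. Lemma~\ref{lem:value} shows that $Q_t$ and $V_t$ are the value functions of a stationary policy. They therefore lie in $[0,1]$, and $Q_t=\phi^\top\omega_t$ for some $\|\omega_t\|\le L$.

The residual $Y=r+\gamma V_t(s')-Q_t(s,a)$ satisfies $\E[Y\mid s,a]=0$ and $|Y|\le2$. It belongs to $\mathcal Y$, with
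\[
\omega=\omega_t,\qquad W=\beta\Lambda^{-1/2},\qquad G=\nu^{-1}\Lambda^{-1/2}\big(M+\tfrac\alpha dI\big)\Lambda^{-1/2},
\]
and with $\theta_j=\hat\omega_j$ for $j<t$ and $\theta_j=0$ otherwise. By \eqref{eq:noise},
\[
\|\Phi_t(\omega_t)-\omega_t\|_\Lambda=\big\|\hE[\phi Y]-\tau\omega_t\big\|_{\Lambda^{-1}}\le2L\sqrt\tau .
\]
Now use Lemma~\ref{lem:fallback} together with $(1-1/(4H))^T\le1/n$ and $\|\omega_t\|_\Lambda\le L(1+\sqrt\tau)$. We obtain
\[
\|\hat\omega_t-\omega_t\|_\Lambda\le\frac{L(1+\sqrt\tau)}n+8HL\sqrt\tau\le\beta .
\]
It follows that $|\phi^\top\hat\omega_t-Q_t|\le\beta\|\psi\|=w$ and $\|\hat\omega_t\|\le L+\beta/\sqrt\tau\le11HL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Step 1: the output attains $V_T$.}
Suppose that $\hat\pi$ draws $a$ in state $s$ and then plays $\hat a$. If it switches, Lemma~\ref{lem:invariant} gives
\[
Q_T(s,\hat a)\ge u_T(s)\ge\phi(s,a)^\top\hat\omega_T+w(s,a)\ge Q_T(s,a).
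\]
Otherwise $\hat a=a$, and
\[
u_T(s)-2w(s,a)<\phi(s,a)^\top\hat\omega_T-w(s,a)\le Q_T(s,a).
\]
In both cases $Q_T(s,\hat a)\ge\max\{Q_T(s,a),u_T(s)-2w(s,a)\}$. Averaging over $a$ gives $Q_T(s,\hat\pi)\ge V_T(s)$ in every state. Iterating the Bellman operator of $\hat\pi$ yields $V_{\hat\pi}\ge V_T$.

\emph{Step 2: $V_T$ competes with every policy.}
Put $B(s,a)=2w(s,a)+2w(s,\hat b)$. For $t<T$ and all $(s,a)$, equation \eqref{eq:stop} and Lemma~\ref{lem:invariant} give
\[
V_{t+1}(s)\ge u_{t+1}(s)-2w(s,\hat b)\ge Q_t(s,a)-B(s,a)=(r+\gamma PV_t-B)(s,a).
\]
Unroll this inequality for $T$ steps along $\pi$. Since $V_0\ge0$ and $B\ge0$,
\[
V_T(s_0)\ge J(\pi)-\gamma^T-H\,\E_{d_\pi}B .
\]
By Step 1 and \eqref{eq:width},
\[
J(\pi)-J(\hat\pi)\le\frac1n+2H\beta\Big(6\sqrt{dH}\,\E_{d_\pi}\|\phi\|_{\Lambda^{-1}}+\frac1{\sqrt n}\Big).
\]
We have $n^{-1/2}\le\beta=\tO(H^2L\sqrt{d(d+H)/n})$ and $\Lambda\succeq(1-\alpha)\Sigma$. Hence
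\begin{equation}\label{eq:single}
J(\pi)-J(\hat\pi)\le\tO\bigg(H^{7/2}Ld\sqrt{\frac{d+H}n}\bigg)\Big(\E_{d_\pi}\|\phi\|_{\Sigma^{-1}}+\frac1{\sqrt n}\Big).
\end{equation}

\emph{Step 3: return to the game.}
Apply \eqref{eq:single} to the sequential MDP. By Lemma~\ref{lem:seq}, its dimension, norm bound and horizon are at most $Nd$, $\sqrt NL$ and $NH$. Its matrix $\Sigma$ is block diagonal, and the $m$-th block dominates $q_m\Sigma_m$. Its coverage term is thus at most
\[
\sum_m\sqrt{q_m}\,\E_{d_\pi}\|\phi^m\|_{\Sigma_m^{-1}}\le\sum_m\E_{d_\pi}\|\phi^m\|_{\Sigma_m^{-1}} .
\]
Returns in the game equal those in the sequential MDP times $\tilde\gamma^{1-N}\le2$. This proves the stated bound.

For the running time, $\uQ_t$ is represented by $\Lambda$ and at most $T+1$ vectors. Training consists of the computation in Lemma~\ref{lem:fallback} and $T(T+1)$ linear regressions. Every sum or maximum over actions ranges over the actions of one agent. Drawing a joint action takes $N$ evaluations of $\hat\pi$.
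\end{proof}

\end{document}
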